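# Marginal Policy Effects under Smooth Selection: Identification from Rough Outcome Densities and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the identification of marginal policy effects (MPEs) through the local average structural derivative (LASD) extends without exogeneity or instruments. We assume that selection on unobservables has finite Fisher information in the policy variable, that structural derivatives are bounded, and that the LASD is smooth. The LASD is then identified exactly where the outcome distribution has locally infinite Fisher information. This yields necessary and sufficient conditions for identifying mean, Gini and quantile MPEs. Suppose in addition that the selection score is bounded and that the outcome density has exact Hölder exponent $a\in[1/2,1)$. In a model without covariates, the minimax rate for the LASD is then $n^{-\kappa}$, where $\kappa=2(1-a)/(3+3a)$. The quantile MPE of a location shift has the same rate up to a factor $n^{o(1)}$.

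## 1. Introduction

This paper studies the *marginal policy effect* (MPE) when the policy variable is endogenous and no instrument is available. Building on Firpo et al. (2009), Wang, Zhang and Zhang (2025) express the MPE as a weighted average of the *local average structural derivative* (LASD) of Hoderlein and Mammen (2007). They identify the LASD under conditional independence or with a control variable. Without either, their Theorem 2 splits the unconditional quantile regression (UQR) estimand into a structural term and a selection term.

Our starting point is that these two terms differ in smoothness. After multiplication by the outcome density, the selection term is an indefinite integral in the outcome, while the structural term inherits every irregularity of that density. Smooth selection can change the height of a sharp feature of the density, but it cannot move the feature.

The first contribution determines exactly what this difference identifies. We assume a square integrable selection score of unknown size, bounded structural derivatives and a smooth LASD. The unobservable may have any dimension. The LASD is identified at a point if and only if the outcome distribution has infinite Fisher information in every neighborhood of that point. A mean, Gini or quantile MPE is identified if and only if all its weight falls on such points, and otherwise it can take any real value. An example shows that smoothness of the LASD cannot be dispensed with.

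The second contribution is a minimax lower bound, together with an estimator that attains its exponent. We take a bounded score, no covariates, and outcome densities of exact Hölder exponent $a\in[1/2,1)$. The minimax risk for the quantile MPE of a location shift lies between $n^{-\kappa}e^{-C\sqrt{\log n}}$ and $Cn^{-\kappa}$, where $\kappa=2(1-a)/(3+3a)$. Smoother densities therefore make the problem harder. The LASD itself has rate $n^{-\kappa}$, so averaging it into this MPE does not improve the exponent.

The decomposition we start from is due, for conditional quantiles, to Hoderlein and Mammen (2009). Kasy (2022) reads its exogenous version as a continuity equation. Rothenhäusler and Yu (2019), Chernozhukov et al. (2021) and Zhang (2025) bound average derivatives in terms of the size of the selection score. The closest point identification result we know is that of Ben-Moshe and Genesove (2025), who identify a structural function at the edge of the outcome's support without instruments. We are not aware of an earlier necessary and sufficient condition covering the interior of the distribution, or of minimax rates for this problem.

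Section 2 sets out the parameters, and Section 3 the model. Sections 4 and 5 treat identification and estimation. Section 6 lists open questions. All proofs are in the Appendix.

## 2. Target Parameter

We observe an outcome $Y\in\mathbb R$ and a policy variable $D\in[0,1]$ with joint law $P$. The density $f_D$ is bounded away from zero and infinity. When $Y$ has a density given $D=d$, we write it as $f(y|d)$. Covariates are omitted throughout.

**Definition 1.** Let $Y=m(D,\varepsilon)$. A *policy* is a family of measurable maps $\pi_t$ such that $(\pi_t(d)-d)/t$ is uniformly bounded and converges to some $\dot\pi(d)$ as $t\downarrow0$. With $Y^t:=m(\pi_t(D),\varepsilon)$, the MPE for a functional $\Gamma$ is
$$\theta_\Gamma:=\lim_{t\downarrow0}\frac{\Gamma(F_{Y^t})-\Gamma(F_Y)}{t}.$$

We write $\theta_\mu$, $\theta_{GC}$ and $\theta_Q(\tau)$ for the MPEs of the mean, the Gini coefficient $GC$ and the $\tau$-quantile $q_\tau$. The *location shift* is $\pi_t(d)=d+t$.

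## 3. Structural Representations under Smooth Selection

### 3.1 The Model and Its Assumptions

**Assumption S1.** The unobservable $\varepsilon$ takes values in an arbitrary measurable space. The function $m$ is measurable and continuously differentiable in $d\in\mathbb R$, and $\partial_dm$ is bounded.

**Assumption S2 (Smooth selection).** Given $D=d$, $\varepsilon$ has a density $f_{\varepsilon|D}(e|d)$ with respect to a $\sigma$-finite measure $\lambda$. This density is absolutely continuous in $d\in[0,1]$ for each $e$. The score $S:=\partial_d\ln f_{\varepsilon|D}(\varepsilon|D)$ satisfies $\mathbb E[S^2]<\infty$.

**Assumption S3 (Smooth LASD).** We have $\mathbb E[\partial_dm(D,\varepsilon)\mid D,Y]=b(D,Y)$ for some $b\in C_b^1(\mathbb R^2)$, the space of bounded functions with bounded continuous first derivatives.

Exogeneity is the case $S=0$. Assumption S2 is a square integrable version of Assumption R2(d) in Wang et al. (2025). It requires no smoothness in $e$ and no known bound on the score. Assumption S3 is the substantive addition, and Section 4.2 shows why something like it is needed.

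We do not require $(Y,\partial_dm)$ to have a joint density, as Wang et al. do. Our constructions have a scalar monotone error and do not satisfy that requirement.

### 3.2 Representation of the MPE and of the Observed Law

Because the regularity conditions differ, we first verify that the formulas of Wang et al. (2025) remain valid.

**Lemma 1.** *Let Assumptions S1–S3 hold.*

*(i) If $\mathbb E|Y|<\infty$, then $\theta_\mu=\mathbb E[\dot\pi(D)b(D,Y)]$.*

*(ii) If also $\mathbb E[Y]>0$ and $F_Y$ is continuous, then*
$$\theta_{GC}=\mathbb E\big[\{2F_Y(Y)-1-GC(F_Y)\}\,\dot\pi(D)\,b(D,Y)\big]\big/\mathbb E[Y].$$

*(iii) If $f(y|d)$ is bounded and jointly continuous and $f_Y(q_\tau)>0$, then*
$$\theta_Q(\tau)=\frac1{f_Y(q_\tau)}\int_0^1\dot\pi(d)\,b(d,q_\tau)\,f(q_\tau|d)\,f_D(d)\,\mathrm dd .$$

Let $\mathcal B(P)$ be the set of functions $b$ that arise from models satisfying S1–S3 and generating $P$. Put $\mathcal O:=(0,1)\times\mathbb R$, and let $\nu$ be the probability measure with $\mathrm d\nu/\mathrm dP=1/f_D$.

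**Proposition 1 (Identified set).** *A function $b\in C_b^1(\mathbb R^2)$ belongs to $\mathcal B(P)$ if and only if some $s\in L^2(\nu)$ satisfies*
$$\int(\partial_d\varphi+b\,\partial_y\varphi+s\,\varphi)\,\mathrm d\nu=0\qquad\text{for all }\varphi\in C_c^1(\mathcal O).\tag{1}$$
*In any model with LASD $b$, one may take $s(D,Y)=\mathbb E[S\mid D,Y]$. Conversely, each solution $(b,s)$ comes from a model with scalar $\varepsilon$, $m$ increasing in $\varepsilon$, and $S=s(D,Y)$.*

When a density exists, (1) is the weak form of
$$\partial_df+\partial_y(bf)=sf.\tag{2}$$
Integrating (2) over $y\le q_\tau$ and averaging over $D$ gives the UQR decomposition of Wang et al. (2025). Proposition 1 says that the model implies nothing beyond this equation.

## 4. Applying Proposition 1 for Identification

### 4.1 A Necessary and Sufficient Condition

**Definition 2.** A point of $\mathcal O$ is *regular* if, for some neighborhood $U$ and some $C<\infty$,
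$$\Big|\int\partial_y\varphi\,\mathrm d\nu\Big|\le C\|\varphi\|_{L^2(\nu)}\qquad\text{for all }\varphi\in C_c^1(U).$$
The remaining points form the *singular set* $\Sigma$.

This is a local form of Huber's (1964) definition of finite Fisher information. For a smooth positive density, the condition reads $\int_U(\partial_yf)^2/f<\infty$. The set $\Sigma$ is closed in $\mathcal O$ and is determined by $P$.

**Theorem 1 (Identification of the LASD).** *Suppose that $P$ is generated by a model satisfying S1–S3.*

*(i) All members of $\mathcal B(P)$ agree on $\Sigma$.*

*(ii) If $b\in\mathcal B(P)$ and $\gamma\in C_c^1(\mathcal O\setminus\Sigma)$, then $b+\gamma\in\mathcal B(P)$.*

*(iii) Let $\rho$ be a finite signed Borel measure on $\mathcal O$. The set $\{\int b\,\mathrm d\rho:b\in\mathcal B(P)\}$ is a single point if $|\rho|(\mathcal O\setminus\Sigma)=0$, and equals $\mathbb R$ otherwise.*

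**Corollary 1 (Identification of the MPE).** *Under the conditions of the relevant part of Lemma 1:*

*(i) Each of $\theta_\mu$ and $\theta_{GC}$ is identified if and only if $\mathbb P[\dot\pi(D)\ne0,\ (D,Y)\notin\Sigma]=0$.*

*(ii) $\theta_Q(\tau)$ is identified if and only if $(d,q_\tau)\in\Sigma$ for almost every $d$ with $\dot\pi(d)f(q_\tau|d)\neq0$.*

*When identification fails, the identified set is $\mathbb R$.*

If $f$ is positive and continuously differentiable, then $\Sigma$ is empty. In that case S1–S3 place no restriction on these MPEs unless $\dot\pi(D)=0$ almost surely. If $f$ jumps across the graph of a continuous function of $d$, the LASD is identified along that graph. If $f$ is rough everywhere, as in the next example, the whole LASD is identified.

### 4.2 An Example with a Sharp Smoothness Threshold

Write $\operatorname{osc}_Ig:=\sup_Ig-\inf_Ig$.

**Definition 3.** Let $a\in(0,1)$ and $L\ge1$. A function $g$ is *$(a,L)$-rough* on an interval if every subinterval $I$ of length $t\le1$ satisfies
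$$t^a/L\le\operatorname{osc}_Ig\le Lt^a .$$

By Lemma B1, the Weierstrass function $W(y):=\sum_{j\ge0}2^{-ja}\sin(2\pi2^jy)$ is $(a,L)$-rough for some $L$.

**Example 1.** Let $D$ be uniform, let $Y=\theta D+\varepsilon$, and let
$$f_{\varepsilon|D}(e|d)\propto\exp\{-(e-d)^2/2+W(e)\}.$$
Assumptions S1–S3 hold with $b\equiv\theta$ and $S=\varepsilon-\mathbb E[\varepsilon|D]$. The outcome density is positive and continuous. Under the location shift, $\theta_Q(\tau)=\theta$.

**Proposition 2.** *Let $P$ be the law in Example 1, and consider the location shift.*

*(i) Every point is singular, so all three MPEs are identified under S1–S3, the Gini MPE provided that $\mathbb E[Y]>0$. The UQR estimand exceeds $\theta$ at every $\tau$.*

*(ii) Fix $\alpha\in(0,1]$. Replace S3 by the requirement that $b$ be continuous and, on compact sets, $\alpha$-Hölder in $y$ uniformly in $d$. Then $\theta_Q(\tau)$ is identified if and only if $\alpha>a$.*

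The competing models here need not be linear, monotone or of scalar heterogeneity. In this example, identification holds exactly when the LASD is known to be smoother than the outcome density.

### 4.3 Comparison with Other Strategies

The bounds of Chernozhukov et al. (2021) and Zhang (2025) apply to smooth densities, but they widen with the assumed strength of selection. Theorem 1 needs no such sensitivity parameter and gives a single value. It relies instead on S3 and on roughness.

Ben-Moshe and Genesove (2025), D'Haultfœuille and Maurel (2013) and Howard and Pimentel (2021) obtain robustness to selection from extreme outcomes. Example 1 has no support boundary, and our argument identifies the LASD at each point from the data near that point. Lee (2008) also exploits smooth selection, but combines it with a discontinuity in the assignment rule.

## 5. Limits of Estimation

We now observe $n$ independent draws from $P$. Fix $\tau\in(0,1)$.

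**Assumption R1 (Regularity).**

(a) $|S|\le K$ almost surely, and $|b|,|\partial_db|,|\partial_yb|\le L$.

(b) $f_D$ is $L$-Lipschitz and takes values in $[1/L,L]$.

(c) $f(y|d)$ is jointly continuous, at most $L$, and at least $1/L$ for $|y|\le2$. Moreover, $|q_\tau|\le1$.

(d) For every $d$, $f(\cdot|d)$ is $(a,L)$-rough on $[-2,2]$.

Part (d) resembles the self-similarity condition of Giné and Nickl (2010). Let $\mathcal M$ be the class of models satisfying S1–S3 and R1.

**Theorem 2 (Minimax bounds).** *Fix $a\in[1/2,1)$ and $K>0$, and put*
$$\kappa:=\frac{2(1-a)}{3(1+a)}.$$
*There is $L_0=L_0(a,K,\tau)$ such that, for each $L\ge L_0$, the following hold with some $C<\infty$ and all large $n$.*

*(i) For the LASD,*
$$C^{-1}n^{-\kappa}\le\inf_{\hat b}\ \sup_{\mathcal M}\ \sup_{d\in[0,1],\,|y|\le1}\mathbb E\big|\hat b(d,y)-b(d,y)\big|\le Cn^{-\kappa}.$$

*(ii) For the quantile MPE of the location shift,*
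$$n^{-\kappa}e^{-C\sqrt{\log n}}\le\inf_{\hat\theta}\ \sup_{\mathcal M}\ \mathbb E\big|\hat\theta-\theta_Q(\tau)\big|\le Cn^{-\kappa}.$$

The exponent falls from $2/9$ at $a=1/2$ to zero as $a\uparrow1$. The lower bounds hold for every positive $K$, however small.

The exponent reflects three scales. A feature of the density with width $h$ has height $h^a$. Selection can create or erase it over a range $w\asymp h^a$ of the policy variable. The feature therefore reveals the LASD only to precision $r=h/w$, and the LASD is constant to that precision on an $r\times r$ square. Detecting unknown features in such a square requires $n^2r^2h^{1+5a}\gtrsim1$, which gives $r\gtrsim n^{-\kappa}$.

The estimator, which uses $(a,K,L)$, searches for the slope along which the joint density changes least. It proceeds from coarse to fine scales, as in image registration (Lucas and Kanade, 1981). The result replaces the conditional quantile derivative in the reweighting estimator of Alejo et al. (2024).

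The lower bound uses random signs, as in Bickel and Ritov (1988), and moment matching, as in Lepski et al. (1999) and Wu and Yang (2019). In our construction, the data reveal averages of the LASD weighted by powers of the local amplitude of the roughness. We match many of these weighted averages while changing the unweighted one.

Table 1 collects the results.

**Table 1. The quantile MPE of a location shift under S1–S3**

| Outcome density (bounded and continuous) | Conclusion | Result |
|---|---|---|
| Positive and continuously differentiable | Identified set is $\mathbb R$ | Corollary 1 |
| Singular along $y=q_\tau$ | Point identified | Corollary 1 |
| Assumption R1, $a\in[1/2,1)$, $L$ large | Minimax risk $n^{-\kappa+o(1)}$ | Theorem 2 |

## 6. Conclusion

Under smooth selection and a smooth LASD, the LASD method works without exogeneity exactly where the outcome distribution has infinite local Fisher information. This is a demanding condition, and Theorem 2 shows that estimation can be slow even when it holds.

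We have not closed the factor $e^{C\sqrt{\log n}}$ in Theorem 2(ii). We also leave open the rates for $a<1/2$, for smoother LASDs, for the mean and Gini MPEs, and for models with covariates.

## Appendix A. Proofs of the Main Results

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence S2 makes $\partial_df_{\varepsilon|D}$ equal to the score times the density almost everywhere, and integrable with respect to $\mathrm dd\otimes\lambda$. This justifies the uses of Fubini's theorem below.

### A.1 Proof of Lemma 1

The ratio $(Y^t-Y)/t$ is bounded and converges to $\dot\pi(D)\partial_dm(D,\varepsilon)$. Dominated convergence gives (i).

For (ii), write $GC(F_Y)=\mathbb E|Y-Y'|/(2\mathbb E[Y])$, where $Y'$ is an independent copy. Since $Y\ne Y'$ almost surely, the numerator has derivative $2\mathbb E[\{2F_Y(Y)-1\}\dot\pi(D)\partial_dm]$. The quotient rule gives (ii).

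For (iii), take $\psi\in C_b^1(\mathbb R)$ and $d,d'\in[0,1]$. Integrate the derivative of
$$u\mapsto\{\psi(m(u,e))-\psi(m(d',e))\}f_{\varepsilon|D}(e|u)$$
from $d$ to $d'$, and then integrate over $e$. This gives
$$\begin{aligned}\mathbb E[\psi(m(d',\varepsilon))-\psi(Y)\mid D=d]={}&\int_d^{d'}\mathbb E[\psi'(Y)b(u,Y)\mid D=u]\,\mathrm du\\&+\int_d^{d'}\mathbb E[\{\psi(Y)-\psi(m(d',\varepsilon))\}S\mid D=u]\,\mathrm du.\end{aligned}$$

Let $\psi$ decrease from $1$ at $y$ to $0$ at $y+1/k$, and let $k\to\infty$. The first integral tends to $-\int_d^{d'}b(u,y)f(y|u)\,\mathrm du$. In the second, the limiting indicators differ only if $|Y-y|\le C|d'-d|$, an event of conditional probability $O(|d'-d|)$. By the Cauchy–Schwarz inequality, its limit is bounded in absolute value by
$$C|d'-d|\,\Big|\int_d^{d'}\mathbb E[S^2|D=u]\,\mathrm du\Big|^{1/2}=o(|d'-d|),$$
uniformly in $y$.

Now set $d'=\pi_t(d)$ and $y=q_\tau+tz$. For almost every $d\in(0,1)$,
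$$t^{-1}\big\{\mathbb P[Y^t\le y|D=d]-\mathbb P[Y\le y|D=d]\big\}\to-\dot\pi(d)b(d,q_\tau)f(q_\tau|d).$$
The left side is bounded, because $|Y^t-Y|\le Ct$ and $f$ is bounded. If $\theta^*$ denotes the expression in (iii), it follows that
$$F_{Y^t}(q_\tau+tz)=\tau+tf_Y(q_\tau)(z-\theta^*)+o(t)$$
for every $z$. Taking $z$ on either side of $\theta^*$ proves (iii). The argument uses continuity of $b$ but not its differentiability. ∎

### A.2 Proof of Proposition 1

*Necessity.* For each $e$, the function $d\mapsto\varphi(d,m(d,e))f_{\varepsilon|D}(e|d)$ is absolutely continuous and vanishes at $0$ and $1$. Integrating its derivative over $d$ and $e$ gives
$$\mathbb E\big[\{\partial_d\varphi(D,Y)+\partial_y\varphi(D,Y)\,\partial_dm(D,\varepsilon)+\varphi(D,Y)S\}/f_D(D)\big]=0 .$$
Conditioning on $(D,Y)$ gives (1). No smoothness of $b$ is used.

*Sufficiency.* Let $\Phi$ solve $\partial_d\Phi(d,e)=b(d,\Phi(d,e))$ with $\Phi(0,e)=e$. Then $(d,e)\mapsto(d,\Phi(d,e))$ is a $C^1$ diffeomorphism of $\mathbb R^2$, and $\Phi$ increases in $e$. Set $m:=\Phi$, and define $\varepsilon$ by $Y=\Phi(D,\varepsilon)$. This model generates $P$ and satisfies S1 and S3, since $\partial_dm(D,\varepsilon)=b(D,Y)$.

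Let $\tilde\nu$ and $\tilde s$ be $\nu$ and $s$ in the coordinates $(d,e)$. By the chain rule, (1) becomes
$$\int(\partial_d\psi+\tilde s\psi)\,\mathrm d\tilde\nu=0\qquad\text{for all }\psi\in C_c^1(\mathcal O).\tag{A.1}$$
Disintegrate $\tilde\nu=\lambda(\mathrm de)\,\tilde\nu_e(\mathrm dd)$, where $\lambda$ is the marginal of $e$. Apply (A.1) to products $\psi_1(d)\psi_2(e)$, with $\psi_1$ in a countable dense set. For $\lambda$-almost every $e$, the distributional derivative of $\tilde\nu_e$ is then the finite measure $\tilde s(\cdot,e)\tilde\nu_e$.

Hence $\tilde\nu_e$ has a Lebesgue density of bounded variation. Its derivative $\tilde s\tilde\nu_e$ is therefore an integrable function, so the density is absolutely continuous. Call it $f_{\varepsilon|D}(e|\cdot)$, and set it equal to one for the exceptional $e$. The first marginal of $\tilde\nu$ is uniform, so this is the conditional density of $\varepsilon$ given $D$ with respect to $\lambda$. Its score is $s(D,Y)$, which proves S2. ∎

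### A.3 Proofs of Theorem 1 and Corollary 1

(i) Let $(b_1,s_1)$ and $(b_2,s_2)$ solve (1), and put $\gamma:=b_1-b_2$. Suppose that $\gamma\neq0$ at some point, and take a neighborhood $U$ on which $|\gamma|$ is bounded away from zero. For $\varphi\in C_c^1(U)$, apply both equations to $\varphi/\gamma$ and subtract:
$$\int\partial_y\varphi\,\mathrm d\nu=\int\varphi\,\frac{\partial_y\gamma-s_1+s_2}{\gamma}\,\mathrm d\nu .$$
By the Cauchy–Schwarz inequality, the point is regular.

(ii) By a partition of unity, we may assume that $\gamma$ is supported in one neighborhood $U$ from Definition 2. The functional
$$\varphi\mapsto\int\gamma\,\partial_y\varphi\,\mathrm d\nu=\int\partial_y(\gamma\varphi)\,\mathrm d\nu-\int\varphi\,\partial_y\gamma\,\mathrm d\nu$$
is bounded in the $L^2(\nu)$ norm. It therefore equals $-\int s'\varphi\,\mathrm d\nu$ for some $s'\in L^2(\nu)$. If $(b,s)$ solves (1), so does $(b+\gamma,s+s')$, and Proposition 1 applies.

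(iii) The first case follows from (i). In the second case, $\int\gamma\,\mathrm d\rho\ne0$ for some $\gamma\in C_c^1(\mathcal O\setminus\Sigma)$. Apply (ii) to all multiples of $\gamma$.

Each formula in Lemma 1 has the form $\int b\,\mathrm d\rho$, with $\rho$ determined by $P$ and $\dot\pi$. The factor $2F_Y(Y)-1-GC(F_Y)$ is almost surely nonzero, because $F_Y(Y)$ is uniform. Corollary 1 follows from (iii). ∎

### A.4 Proof of Proposition 2

The function $\ln f(y|d)$ equals $W(y-\theta d)$ plus a smooth function. By Lemmas B1 and B2, every compact rectangle $U\subset\mathcal O$ with nonempty interior satisfies
$$\|f(\cdot+t|\cdot)-f\|_{L^2(U)}\ge c_Ut^a\qquad\text{for small }t>0,\tag{A.2}$$
with $c_U>0$. Near a regular point, the weak derivative $\partial_yf$ would be square integrable, and the left side would be $O(t)$. Hence $\Sigma=\mathcal O$.

Put $G(d,y):=-\mathbb E[1\{Y\le y\}S\mid D=d]$. Given $D$, the score has mean zero and increases strictly with $Y$, so $G>0$. Direct differentiation gives
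$$-\partial_dF_{Y|D}/f=\theta+G/f.$$
The UQR estimand is thus $\theta+\mathbb E[G(D,q_\tau)]/f_Y(q_\tau)>\theta$. This proves (i).

For (ii), first let $\alpha>a$. Let $b$ be any admissible LASD, and put $\gamma:=b-\theta$. Subtracting the two versions of (2) shows that $\partial_y(\gamma f)$ is square integrable. On a rectangle where $\gamma$ does not vanish, the increments of $f=(\gamma f)/\gamma$ would be $O(t^\alpha)$ in $L^2$. This contradicts (A.2). So $b=\theta$ on $\mathcal O$, and the proof of Lemma 1 gives $\theta_Q(\tau)=\theta$.

Now let $\alpha\le a$. Consider the exogenous model $Y=Q_{Y|D}(U|D)$, with $U$ uniform and independent of $D$, extended linearly outside $[0,1]$. It generates $P$, and its structural derivative is $\theta+G/f$. This function is bounded, by the boundedness of $W$ and the Gaussian Mills ratio bound. It is locally $a$-Hölder in $y$, because $G$ is locally Lipschitz in $y$. The model is therefore admissible. Its quantile MPE is the UQR estimand, which differs from $\theta$. ∎

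### A.5 Proof of Theorem 2: Upper Bounds

Constants depend only on $(a,K,L)$. Let $p(d,y):=f_D(d)f(y|d)$, so that $p\le L^2$ and $p(d,\cdot)$ is $(a,L^2)$-rough on $[-2,2]$. Let $M$ be the corresponding constant in Lemma B2.

Fix $d_0\in[0,1]$ and $|y_0|\le1$, and put $b_0:=b(d_0,y_0)$. For a scale $r$, define
$$w:=r^{a/(1-a)}\le r,\qquad h:=rw,\qquad\text{so that }h^a=w.$$
Define also the window
$$\mathcal W:=[d_1,d_1+r]\times[y_0,y_0+2LMr],\qquad d_1:=\min(d_0,1-3r).$$
All points used below are within $Cr$ of $(d_0,y_0)$. They lie in $[0,1]\times[-2,2]$ when $r\le r_0$, for a sufficiently small dyadic constant $r_0$.

**Step 1: the density changes little along the true slope.** Apply (A.1) with $s=\mathbb E[S|D,Y]$, so that $|s|\le K$. The density of $\tilde\nu$ is
$$\tilde f(d,e)=f(\Phi(d,e)|d)\,\partial_e\Phi(d,e),\qquad\partial_e\Phi(d,e)=\exp\int_0^d\partial_yb(u,\Phi(u,e))\,\mathrm du.$$
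It is continuous, and its weak derivative satisfies $|\partial_d\tilde f|\le K\tilde f\le KLe^L$. Hence $f$, and with it $p$, is uniformly Lipschitz along every curve $d\mapsto(d,\Phi(d,e))$.

Near $(d_0,y_0)$, these curves have slope $b_0+O(r)$. For $0\le u\le2w$, it follows that
$$|p(d+u,y+b_0u)-p(d,y)|\le Cu+C(ru)^a\le C'w.\tag{A.3}$$

**Step 2: a population criterion.** For $|c|\le L$ and $x=(d,y)$, let
$$B_x:=\{(d+u,\ y+cu+z):0\le u<w,\ 0\le z<h\},\qquad k_x:=\frac{1_{B_x+(w,cw)}-1_{B_x}}{wh}.$$
Let $V(c)$ be the average of $(\mathbb E[k_x(D,Y)])^2$ over $x\in\mathcal W$. Put $\ell:=(c-b_0)w$ and $\bar p(d,y):=\int_0^1p(d,y+\ell u)\,\mathrm du$. By (A.3) and $h^a=w$,
$$\mathbb E[k_x(D,Y)]=\bar p(d,y+\ell)-\bar p(d,y)+O(w).$$

Here $|\ell|^a=(|c-b_0|/r)^aw$, and $M|\ell|$ does not exceed the height of $\mathcal W$. Hölder continuity and Lemma B2 therefore give constants $C_1>0$ and $B\ge1$ such that
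$$V(c)\le C_1w^2\ \text{ if }|c-b_0|\le r,\qquad V(c)\ge4C_1w^2\ \text{ if }|c-b_0|>Br.\tag{A.4}$$
Enlarge $B$ so that $Br_0\ge L$.

**Step 3: estimating the criterion.** Let $\hat V(c)$ be the U-statistic with kernel
$$H(o,o'):=|\mathcal W|^{-1}\int_{\mathcal W}k_x(o)k_x(o')\,\mathrm dx.$$
It is unbiased for $V(c)$. The integral of $|k_x(o)|$ over either $x$ or $o$ is at most $2$, and $|k_x|\le1/(wh)$. Thus $|H|\le C/(r^2wh)$ and $\mathbb E|H|\le C$.

By the Cauchy–Schwarz inequality, the function $H_1(o):=\mathbb E[H(o,(D,Y))]$ satisfies
$$H_1(o)^2\le\frac{2}{|\mathcal W|^2}\int_{\mathcal W}|k_x(o)|\,(\mathbb E[k_x(D,Y)])^2\,\mathrm dx,$$
so $\mathbb E[H_1^2]\le CV(c)/r^2$. Hoeffding's variance formula gives
$$\operatorname{Var}\hat V(c)\le C\Big(\frac{V(c)}{nr^2}+\frac1{n^2r^2wh}\Big).$$

We have $r^2w^5h=r^{2/\kappa}$ and $r^2w^2=r^{2/(1-a)}\ge r^{1/\kappa}$. For $r\ge n^{-\kappa}$, Chebyshev's inequality therefore yields
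$$\mathbb P\Big[|\hat V(c)-V(c)|>\tfrac12\max\{V(c),C_1w^2\}\Big]\le\frac C{nr^{1/\kappa}}.\tag{A.5}$$

**Step 4: the LASD estimator.** Let $r_n$ be the smallest power of two that is at least $n^{-\kappa}$. Start with $\hat b_{r_0}:=0$. For $r=r_0/2,r_0/4,\dots,r_n$, let $\hat b_r$ be the smallest minimizer of $\hat V$, computed at scale $r$, over
$$\{c\in r\mathbb Z\cap[-L,L]:|c-\hat b_{2r}|\le3Br\}.$$
Set $\hat b(d_0,y_0):=\hat b_{r_n}$.

Call scale $r$ *bad* if the event in (A.5) occurs at some grid point within $5Br$ of $b_0$. There are boundedly many such points, so this has probability at most $C/(nr^{1/\kappa})$.

Suppose that $|\hat b_{2r}-b_0|\le2Br$ and that scale $r$ is not bad. All candidates are then within $5Br$ of $b_0$, and one is within $r$. By (A.4), that candidate has $\hat V\le\frac32C_1w^2$. Every candidate farther than $Br$ from $b_0$ has $\hat V\ge2C_1w^2$. Hence $|\hat b_r-b_0|\le Br$.

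If the first bad scale is $r$, the final error is at most $2Br+3B(r+r/2+\cdots)=8Br$. Since $1/\kappa>1$, summing over dyadic scales gives
$$\mathbb E|\hat b(d_0,y_0)-b_0|\le Br_n+\frac Cn\sum_{r\ge r_n}r^{1-1/\kappa}\le C'n^{-\kappa}.$$

**Step 5: the MPE estimator.** Split the sample into three parts of nearly equal size. From the first, compute the sample $\tau$-quantile and clip it to $[-1,1]$ to get $\hat q$. The Dvoretzky–Kiefer–Wolfowitz inequality and R1(c) give $\mathbb E|\hat q-q_\tau|\le Cn^{-1/2}$. Compute $\hat b$ from the second part.

With $\delta:=n^{-1/2}$, let $\hat N$ and $\hat f$ be the averages over the third part of
$$\hat b(D_i,\hat q)\,\frac{1\{|Y_i-\hat q|\le\delta\}}{2\delta}\qquad\text{and}\qquad\frac{1\{|Y_i-\hat q|\le\delta\}}{2\delta}.$$
Put $\hat\theta:=\hat N/\max(\hat f,1/L)$.

Given the first two parts, $\hat N$ has standard deviation at most $Cn^{-1/4}$. Its conditional mean differs from $\int b(d,q_\tau)p(d,q_\tau)\,\mathrm dd$ by at most
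$$C\int_0^1|\hat b(d,\hat q)-b(d,\hat q)|\,\mathrm dd+C\delta^a+C|\hat q-q_\tau|^a.$$
The same bounds, without the integral, hold for $\hat f$ and $f_Y(q_\tau)$. Since $a\ge1/2$ and $\kappa<1/4$, Lemma 1(iii) gives $\mathbb E|\hat\theta-\theta_Q(\tau)|\le Cn^{-\kappa}$. ∎

### A.6 Proof of Theorem 2: Lower Bounds

Constants now depend only on $(a,K,\tau)$. Let $r$ be a small power of two. Put $J:=\lceil\log_2(1/r)/(1-a)\rceil$ and $h:=2^{-J}$, and let $w$ be the power of two in $(h^a/4,h^a/2]$. Because $a\ge1/2$,
$$r/2\le h^{1-a}\le r,\qquad h\le r^2,\qquad2w\le h^a\le r.$$

**Step 1: the LASD.** Cut the plane along the lines $d\in r\mathbb Z$ and $y\in r(\mathbb Z+\frac12)$. Call the resulting squares inside $[0,1]\times[-3,3]$ *blocks*. Fix a smooth $\chi\ge0$ with compact support in $(-\frac14,\frac14)^2$ and $\chi(0,0)=1$.

Give each block $Q$, with center $x_Q$, a label $v_Q\in\{0,1\}$. For a small constant $\eta>0$, set
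$$b(x):=\eta r\sum_Qv_Q\,\chi\big((x-x_Q)/r\big).$$
The flow of $y'=b(d,y)$ preserves each row of blocks.

For $l=0,\dots,2/w$, put $d_l:=lw/2$. Let $u_l(d,y)$ be the height at $d_l$ of the flow curve through $(d,y)$. Since $|\partial_yb|\le C$ and $|\partial_y^2b|\le C/r$, for $|d-d_l|\le w/2$ we have
$$\partial_du_l+b\,\partial_yu_l=0,\qquad\partial_yu_l=1+O(w),\qquad\partial_y^2u_l=O(1).\tag{A.6}$$

**Step 2: the density.** Define
$$\zeta_l(d):=\cos^2\{\pi(d-d_l)/w\}\,1\{|d-d_l|\le w/2\},$$
$$W_l(z):=1\{0\le z\le1\}\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ 2)}2^{-ja}\sin(2\pi2^jz).$$
The $\zeta_l$ sum to one on $[0,1]$. At any $d$, at most two are nonzero, and their indices are consecutive. Each $W_l$ is $a$-Hölder and has integral zero.

For each cell $[ih,(i+1)h]$ contained in a row of blocks, define the *atom*
$$g_{li}(d,y):=h^a\zeta_l(d)\,W_l\big(u_l(d,y)/h-i\big)\,\partial_yu_l(d,y).$$
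Each atom is $O(h^a)$ and has support of area $O(hw)$. At most two atoms are nonzero at any point.

If $d_l\in r\mathbb Z$, the atom lies where $b=0$, so it does not depend on the labels. Give it the coefficient $\xi_{li}:=1$. Every other atom lies in a single block $Q$ and depends on the labels only through $v_Q$. Give it the coefficient $\xi_{li}:=A_Q\sigma_{li}$, with an amplitude $A_Q\in[1,2]$ and a sign $\sigma_{li}=\pm1$.

Let $c_0:=\min(\tau,1-\tau)/4$. Fix a bounded continuous density $f_*$ that equals $c_0$ on $[-3,3]$ and has $\tau$-quantile zero. Let $D$ be uniform, and set
$$f(y|d):=f_*(y)+\eta\,1\{|y|\le3\}\sum_{j<J}2^{-ja}\sin(2\pi2^jy)+\eta\sum_{l,i}\xi_{li}g_{li}(d,y).\tag{A.7}$$
Both added terms integrate to zero in $y$. For small $\eta$, $f$ is a bounded continuous conditional density, with $f\ge c_0/2$ on $|y|\le3$.

**Step 3: every such pair $(b,f)$ comes from a model in $\mathcal M$.** We first bound the score. Write $g_{li}=\zeta_l\,\partial_y\{G_{li}(u_l)\}$, where $G_{li}$ is the primitive of $u\mapsto h^aW_l(u/h-i)$ that vanishes outside the cell. By (A.6), $G_{li}(u_l)$ is constant along the flow. In the weak sense, therefore,
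$$\partial_dg_{li}+\partial_y(bg_{li})=\zeta_l'\,\partial_y\{G_{li}(u_l)\}=O(h^a/w)=O(1).$$

The finite sine sum in (A.7) is bounded and has derivative $O(h^{a-1})=O(1/r)$. Also $b=O(\eta r)$ and $\partial_yb=O(\eta)$. Thus $\partial_df+\partial_y(bf)$ is $O(\eta)$, and it vanishes for $|y|>3$. Fix $\eta$ so small that (2) holds with $|s|\le K$. Proposition 1 then supplies a model with LASD $b$ and $|S|\le K$.

Next we check R1(d). For each $l$, the function $u\mapsto\sum_i\xi_{li}h^aW_l(u/h-i)$ vanishes at the ends of the cells and is uniformly $a$-Hölder. Together with (A.6), this gives the upper oscillation bound. For the lower bound, fix $d$ and an interval $I\subset[-2,2]$ of length $t\le1$.

Suppose first that $t\le h$. Each of the at most two active indices $l$ has at most two points of $I$ with $u_l\in h\mathbb Z$. So there is a subinterval of length $t/5$ on which each active $u_l$ stays in one cell. Fix a point $y_1$ in it. There,
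$$u_l(d,y)=u_l(d,y_1)+y-y_1+O(wt),\qquad\partial_yu_l(d,y)=\partial_yu_l(d,y_1)+O(t).$$
Consequently $f=c_0+\eta g+O((wt)^a+h^at)$ on the subinterval, where $g$ is a sine series as in Lemma B1. Its coefficients equal $1$ for $j<J$. For $j\ge J$, they equal $\zeta_l(d)\xi_{li}\partial_yu_l(d,y_1)$ for the active $l\equiv j-J\pmod 2$, and zero if there is no such $l$. Some $\zeta_l(d)$ is at least $1/2$, so the hypotheses of Lemma B1 hold for small $r$. The error term is $o(t^a)$ uniformly as $r\to0$. Hence $\operatorname{osc}_If\ge ct^a$.

For longer intervals, note that $f=c_0+\eta W+O(h^a)$ on $[-2,2]$. This gives the lower bound when $t\ge C_2h$, for a large constant $C_2$. For $h\le t\le C_2h$, use a subinterval of length $h$.

Finally, $|G_{li}|\le Ch^{1+a}$, so $F_Y(0)=\tau+O(h^{1+a})$ and $q_\tau=O(h^{1+a})$. All of R1 therefore holds for small $r$, with a constant $L_0$ that does not depend on $r$.

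Moreover, $f(q_\tau|d)=c_0+O(r)$ and $b(d,q_\tau)=b(d,0)+O(r^2)$. Lemma 1(iii) gives
$$\theta_Q(\tau)=\eta\bar\chi\,r\,\bar v+O(r^2),\qquad\bar\chi:=\int\chi(u,0)\,\mathrm du>0,\tag{A.8}$$
where $\bar v$ is the average label of the $1/r$ blocks centered on $y=0$.

**Step 4: the information in one block.** Replace the sample by a Poisson process with intensity $2nf$. It contains $n$ independent draws from $P$ with probability tending to one, so it suffices to bound testing errors in this experiment. Its restrictions to different blocks are independent. Outside the blocks, its law is the same for all our models.

Let $f_0$ be (A.7) with only the atoms having $d_l\in r\mathbb Z$ retained. On a block $Q$ with label $v$, amplitude $A$ and signs $\sigma$,
$$f=f_0+\eta AR_{v,\sigma},\qquad R_{v,\sigma}:=\sum\sigma_{li}g_{li},$$
where the sum has at most $2r^2/(hw)$ terms. Let $\Lambda_{v,A}$ be the likelihood ratio on $Q$ against intensity $2nf_0$, averaged over independent fair signs. Write $\mathbb E_0$ for expectation under that reference law.

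The likelihood ratios of two Poisson intensities $\mu_1,\mu_2$ against $\mu_0$ have inner product $\exp\int(\mu_1-\mu_0)(\mu_2-\mu_0)/\mu_0$. With independent sign vectors $\sigma,\sigma'$, this gives
$$\mathbb E_0[\Lambda_{v,A}\Lambda_{v,A'}]=\mathbb E[e^{AA'T}],\qquad T:=2n\eta^2\int_Q\frac{R_{v,\sigma}R_{v,\sigma'}}{f_0}.$$

Given $\sigma$, $T$ is a linear form in $\sigma'$ with coefficients $O(nh^{2a}\cdot hw)$. Their squares sum to at most $Cn^2r^2h^{1+5a}\le\omega^2$, where
$$\omega:=C_3\,n\,r^{1/\kappa}$$
for a suitable constant $C_3$. Hoeffding's lemma gives $\mathbb E[e^{|T|/\omega}]\le2e^{1/2}\le4$. In particular, $\mathbb E|T|^j/j!\le4\omega^j$.

Let $\vartheta$ be a finitely supported signed measure on $[1,2]$, with total variation one and total mass $\vartheta_0$. Suppose that its moments of orders $1,\dots,k-1$ vanish. Since $\mathbb E_0[\Lambda_{v,A}]=1$, for $\omega\le1/8$ we obtain
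$$\mathbb E_0\Big[\Big(\int\Lambda_{v,A}\,\vartheta(\mathrm dA)-\vartheta_0\Big)^2\Big]=\sum_{j\ge k}\Big(\int A^j\vartheta(\mathrm dA)\Big)^2\frac{\mathbb E[T^j]}{j!}\le8(4\omega)^k.\tag{A.9}$$

**Step 5: the lower bound in (i).** Choose $r\asymp n^{-\kappa}$ with $\omega\le1/128$. Set all amplitudes to one and draw the signs at random. Compare two configurations whose labels differ in a single block centered on $y=0$.

Apply (A.9) with $k=1$ and $\vartheta$ the point mass at one. The two mixtures are then within total variation distance $\sqrt{32\omega}\le1/2$. Their LASDs differ by $\eta r$ at the center of the block. Le Cam's two-point argument bounds the risk below by a constant times $r$.

**Step 6: the lower bound in (ii).** Now choose
$$r\asymp n^{-\kappa}e^{-\kappa\sqrt{\log n}},\qquad k:=\lceil4\sqrt{\log n}\,\rceil.$$
For large $n$, we have $4\omega\le e^{-\sqrt{\log n}/2}$, and so $(4\omega)^{k/2}\le1/n$.

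Take the nodes $A_i:=1+i/(k-1)$ for $0\le i<k$. Lagrange interpolation gives weights $z_i$ such that $\sum_iz_iq(A_i)=q(0)$ for every polynomial $q$ of degree below $k$. They satisfy
$$\sum_i|z_i|\le\sum_i\frac{\{2(k-1)\}^{k-1}}{i!\,(k-1-i)!}\le(4e)^{k-1}.$$
Let $\vartheta$ put mass $z_i/\sum_j|z_j|$ at $A_i$. Then (A.9) applies, and $\vartheta_0\ge(4e)^{-k}=e^{-O(\sqrt{\log n})}$.

Define two priors, each independent across blocks. Under both, the signs are independent and fair, and $A_Q$ is drawn independently from $|\vartheta|$. Under $\Pi_1$, set $v_Q=1$ if $\vartheta(\{A_Q\})>0$ and $v_Q=0$ otherwise. Under $\Pi_0$, reverse this rule.

On one block, the two mixture likelihood ratios differ by
$$\int\Lambda_{1,A}\,\vartheta(\mathrm dA)-\int\Lambda_{0,A}\,\vartheta(\mathrm dA).$$
By (A.9), both integrals are within $\sqrt8/n$ of $\vartheta_0$ in $L^2$. There are at most $6r^{-2}=o(n)$ blocks. The total variation distance between the two full mixtures therefore tends to zero.

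On the other hand, $\Pi_1[v_Q=1]-\Pi_0[v_Q=1]=\vartheta_0$, while $\bar v$ has standard deviation at most $r^{1/2}=o(\vartheta_0)$ under either prior. By (A.8), with prior probability tending to one, $\theta_Q(\tau)$ lies in one interval under $\Pi_1$ and in another under $\Pi_0$. These intervals can be chosen at least $\eta\bar\chi r\vartheta_0/2$ apart.

An estimator with maximal risk below a small multiple of $r\vartheta_0$ would thus give a test between the mixtures whose errors sum to at most $1/2$. This contradicts the total variation bound. Since $r\vartheta_0\ge n^{-\kappa}e^{-C\sqrt{\log n}}$, the lower bound follows. ∎

## Appendix B. Additional Results on Rough Functions

**Lemma B1.** *Let $a\in(0,1)$ and $g(y)=\sum_{j\ge0}c_j2^{-ja}\sin(2\pi2^jy+\phi_j)$, with arbitrary phases. Suppose that $|c_j|\le3$ and $\max(|c_j|,|c_{j+1}|)\ge1/3$ for all $j$. Then $g$ is $(a,L)$-rough on $\mathbb R$, with $L$ depending only on $a$.*

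*Proof.* Let $I$ have length $t\le1$. The upper bound follows from $\sum_j2^{-ja}\min(2,2\pi2^jt)\le Ct^a$.

For the lower bound, take a subinterval $I'$ of length $2^{-i}\in(t/2,t]$. For a positive integer $N$ to be fixed, choose $j\in\{i+N,i+N+1\}$ with $|c_j|\ge1/3$. Consider the average of $g(y)\sin(2\pi2^jy+\phi_j)$ over $I'$. The sine has mean zero, so this average is at most $\operatorname{osc}_Ig$ in absolute value.

The term of index $j$ contributes $c_j2^{-ja}/2$. The other terms of index at least $i$ contribute zero, by orthogonality. The terms of index below $i$ sum to a function with Lipschitz constant $C2^{i(1-a)}$. Splitting $I'$ into periods of length $2^{-j}$ bounds their contribution by
$$C2^{i(1-a)}2^{-j}\le C2^{-N(1-a)}2^{-ja}.$$
For $N=N(a)$ large, this is at most $2^{-ja}/12$. Hence $\operatorname{osc}_Ig\ge2^{-ja}/12\ge ct^a$. ∎

**Lemma B2.** *Let $g$ be $(a,L)$-rough on an interval $I_0$. There are $M\in\mathbb N$ and $c>0$, depending only on $(a,L)$, with the following property. Let $0<|\ell|\le1/M$, and let $\bar g$ be either $g$ or $\int_0^1g(\cdot+\ell u)\,\mathrm du$. If $I$ is an interval of length at least $M|\ell|$ whose $2|\ell|$-neighborhood lies in $I_0$, then*
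$$\frac1{|I|}\int_I\{\bar g(y+\ell)-\bar g(y)\}^2\,\mathrm dy\ge c|\ell|^{2a}.$$

*Proof.* Put $t:=|\ell|$ and $\Delta(y):=\bar g(y+\ell)-\bar g(y)$. Choose $M$ with $M^a\ge4L^2$. The function $\bar g$ is $a$-Hölder with constant $L$ at distances up to one, and $|\bar g-g|\le Lt^a$. On an interval $I'\subset I$ of length $Mt$, therefore,
$$\operatorname{osc}_{I'}\bar g\ge(Mt)^a/L-2Lt^a\ge2Lt^a.$$

Any two points of $I'$ are joined by at most $M$ steps of size $\ell$ and one step shorter than $t$. Thus
$$\operatorname{osc}_{I'}\bar g\le M\sup_{I'}|\Delta|+Lt^a,$$
and so $\sup_{I'}|\Delta|\ge Lt^a/M$.

Since $\Delta$ has Hölder constant $2L$, we have $|\Delta|\ge Lt^a/(2M)$ on a subinterval of $I'$ of length $t(4M)^{-1/a}$. Disjoint intervals $I'$ cover at least half of $I$, and summing over them proves the claim. ∎
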